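# Sign rank and the factorization norm: dimension-free bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the largest sign rank of a sign matrix with $\gamma_2$ norm at most $\gamma$, and of arbitrary size, lies between $2^{\Omega(\gamma)}$ and $2^{O(\gamma^4)}$. The upper bound comes from a structure theorem: an entry of such a matrix can be computed from one message of $O(\gamma^4)$ bits and at most $4\gamma^2$ equality tests. This number of tests is optimal up to a constant factor. The lower bound holds for explicit matrices.

## 1. Introduction

When does one measure of complexity control another, regardless of the size of the object? Linial, Mendelson, Schechtman and Shraibman [14] compared four measures of a sign matrix $A$. Each comes from assigning vectors to the rows and columns. The inner products must reproduce either the entries or their signs, and one pays either for the dimension or for the lengths.

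| | **entries** | **signs** |
|---|---|---|
| **dimension** | $\operatorname{rank}(A)$ | sign rank $d(A)$ |
| **length** | factorization norm $\gamma_2(A)$ | margin complexity $mc(A)$ |

The inequalities $d\le\operatorname{rank}$ and $mc\le\gamma_2\le\sqrt{\operatorname{rank}}$ do not involve the size of the matrix. The passage from length to dimension does. For an $n\times n$ matrix, random projection [2] gives

$$d(A)=O\big(mc(A)^2\log n\big)=O\big(\gamma_2(A)^2\log n\big).\tag{1}$$

The first open problem in [14] concerns the logarithm in (1). We ask what happens to it when the short vectors reproduce the entries exactly. Thus we study

$$D(\gamma)=\sup\{d(A): A\text{ is a finite sign matrix with }\gamma_2(A)\le\gamma\}.$$

It is far from obvious that $D(\gamma)$ is finite. Hambardzumyan, Hatami and Hatami [11] conjectured that a matrix of bounded $\gamma_2$ norm with Boolean entries is a bounded signed sum of equality matrices. After progress by Balla, Hambardzumyan and Tomon [3] and by Goh and Hatami [8], this was proved by Beke, Goh, Hatami, Jaffe and Naylor [4], with $2^{O(\gamma^6)}$ terms. Sign rank is at most exponential in the number of terms [12], so these statements give a doubly exponential bound on $D(\gamma)$.

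In the other direction, Forster's bound [6], its refinement in [14], and the VC dimension are all at most $\gamma_2(A)^2$. They cannot rule out $D(\gamma)=O(\gamma^2)$. Topological methods separate margin from sign rank for partial matrices [7, 13], but here every entry is specified.

Our first result is that $D$ has singly exponential growth.

**Theorem 1.1.** *There is an absolute constant $C$ such that for every $\gamma\ge5$,*

$$e^{(\gamma-3)/96}\le D(\gamma)\le2^{C\gamma^4}.$$

*Moreover, for every large $n$ there is an explicit $n\times n$ sign matrix $A$ with*

$$\gamma_2(A)=O(\log\log n)\qquad\text{and}\qquad d(A)=\Omega\!\left(\frac{\log n}{(\log\log n)^2}\right).$$

So even the weaker bound in (1) is tight up to a power of $\log\log n$. On the other hand, $d(A)=(\log n)^{o(1)}$ whenever $\gamma_2(A)=o((\log\log n)^{1/4})$. The exponents $1$ and $4$ in the theorem do not match, and we leave that gap open.

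The upper bound follows from a normal form for integer matrices.

**Theorem 1.2.** *Let $B$ be a finite integer matrix with $\gamma_2(B)\le\gamma$, where $\gamma\ge1$. Its rows can be partitioned into $2^{O(\gamma^4)}$ classes so that on each class*

$$B(x,y)=\sum_{j=1}^{h}c_j(y)\,\mathbf 1[\alpha_j(x)=\beta_j(y)],\qquad h\le4\gamma^2.\tag{2}$$

*Here $\alpha_j,\beta_j,c_j$ are integer-valued functions that depend on the class.*

We also obtain the following.

- Every sign matrix has a deterministic protocol of cost $O(\gamma_2(A)^4)$ with an equality oracle. Querying the terms of the decomposition in [4] gives an exponential cost.
- The number of terms in (2) is optimal up to a constant factor, even if the number of classes may be any function of $\gamma$.
- On sufficiently long strings, the $k$-Hamming distance matrix has sign rank $2^{\Omega(k)}$. This matches the bound $2^{O(k)}$ of Göös, Harms, Imbach and Sokolov [9].

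Several ingredients come from earlier work. Induction through almost integer-valued functions is due to Green and Sanders [10]. Goh and Hatami [8] brought it to matrices, subtracting the average of a nearly constant family of rows. The qualitative content of Theorem 1.2 is that of [4], whose result we do not use. Our contribution there is the quantitative form, obtained by decomposing first the rows and then the columns, separately at each scale of length.

The matrices in the lower bound are a large-alphabet version of the sink function of Chattopadhyay, Mande and Sherif [5]. Quantum versions of Shearer's inequality were applied to that function in [1, 18], for bounded-error communication. We connect such an inequality to sign rank by showing that a rare sign forces a low-dimensional realization to nearly vanish.

## 2. Definitions and Tools

### 2.1. The complexity measures

All matrices are finite, and $|u|$ denotes Euclidean length. We have $\gamma_2(B)\le\gamma$ exactly when $B(x,y)=\langle u_x,v_y\rangle$ for vectors with $|u_x|\le\gamma$ and $|v_y|\le1$. This defines a norm. An *equality matrix* $\mathbf 1[\alpha(x)=\beta(y)]$ has norm at most $1$.

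The *sign rank* $d(A)$ is the least rank of a real matrix $M$ with $A(x,y)M(x,y)>0$ for all $x,y$.

In a deterministic protocol with an equality oracle, Alice holds $x$ and Bob holds $y$. At each step either a player sends a bit, or both learn whether $\alpha(x)=\beta(y)$. The functions $\alpha,\beta$ may depend on the history. At the end Bob must know the entry. The cost is the largest number of steps.

### 2.2. Isotropic position and entropy

The facts in this subsection are used only in Section 4.

**Theorem 2.1 ([6]).** *Let $v_1,\dots,v_n\in\mathbb R^d$, with $n\ge d$, and suppose that every $d$ of them are linearly independent. There is an invertible $T$ such that the vectors $v_i'=Tv_i/|Tv_i|$ satisfy $\frac1n\sum_i v_i'v_i'^{\,t}=I/d$.*

A *state* is a positive semidefinite matrix of trace one. Its entropy is $H(\rho)=-\operatorname{tr}\rho\ln\rho$, which is at most the logarithm of the dimension. For a state on a tensor product, $H(P)$ denotes the entropy of its marginal on the factor $P$, and $H(P\mid Q)=H(PQ)-H(Q)$. Relative entropy is $\operatorname{KL}(\rho\|\sigma)=\operatorname{tr}\rho(\ln\rho-\ln\sigma)$.

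We use strong subadditivity and Pinsker's inequality (see [19]), and the Powers–Størmer inequality [17]:

$$H(P\mid QR)\le H(P\mid Q),\tag{3}$$

$$\operatorname{KL}(\rho\|\sigma)\ge\tfrac12\|\rho-\sigma\|_{tr}^2,\tag{4}$$

$$\|\rho-\sigma\|_{tr}\ge2-2\operatorname{tr}(\sqrt\rho\sqrt\sigma).\tag{5}$$

## 3. The Structure of Integer Matrices with Small $\gamma_2$

### 3.1. Weights and atoms

Fix a finite set $Y$ and vectors $(v_y)_{y\in Y}$ of length at most $1$ in a finite-dimensional Euclidean space. Fix also $0<\theta\le1/4$ and $0<K\le\infty$, and put $g(s)=3^{-4s}$.

A vector $u$ *represents* $t\in\mathbb Z^Y$ if

$$\max_y|\langle u,v_y\rangle-t(y)|\le\theta\,g(|u|^2)\qquad\text{and}\qquad|\operatorname{supp}t|\le K\,g(|u|^2).\tag{6}$$

Both allowances triple when $|u|^2$ decreases by $1/2$.

The *weight* $w(t)$ is the least value of $|u|^2$ over the vectors representing $t$, or $\infty$ if there are none. The representing vectors form a closed set, so a finite weight is attained by some vector $u_t$.

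If $t\ne0$ and the error in (6) is at most $1/4$, then $|u|\ge3/4$. In particular,

$$w(t)>1/2\qquad\text{for every }t\ne0.\tag{7}$$

An *atom* is a nonzero $t$ of finite weight that cannot be written as $s+s'$ with nonzero $s,s'\in\mathbb Z^Y$ and $w(s)+w(s')\le w(t)$.

**Lemma 3.1.** *Every $t$ of finite weight is a sum of at most $2w(t)$ atoms whose weights add up to at most $w(t)$.*

**Proof.** The zero vector is the empty sum. Otherwise, consider the expressions of $t$ as a sum of nonzero integer vectors of total weight at most $w(t)$. By (7), each has at most $2w(t)$ terms. In a longest one, every term is an atom. ∎

### 3.2. Few atoms meet any coordinate

We first show that a large family of bounded weight has a large subfamily on which every coordinate is nearly constant. The argument is the standard one based on mistake trees [15, 16]; compare [8].

For $W>0$ put $Q=2\sqrt W+2$. The entries of a vector of weight at most $W$ have absolute value at most $\sqrt W+1/4$. So there are at most $Q$ possible values, and any two differ by at most $Q$.

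**Lemma 3.2.** *Let $F\subseteq\mathbb Z^Y$ be a nonempty set of vectors of weight at most $W$, and let $0<\eta<1/2$. There are $S\subseteq F$ and $s\in\mathbb Z^Y$ such that $|S|\ge(\eta/Q)^{16W}|F|$ and*

$$|\{t\in S:t(y)\ne s(y)\}|\le\eta|S|\qquad\text{for every }y.$$

**Proof.** Write $S_{y,a}=\{t\in S:t(y)=a\}$. A singleton has *depth* $0$. The depth of a larger set $S$ is the maximum of

$$1+\min\{\operatorname{depth}S_{y,a},\ \operatorname{depth}S_{y,b}\}$$

over all $y$ and $a<b$ for which both sets are nonempty.

Let $h$ be the depth of $F$. We claim that $h\le16W$. Starting from $F$, take $h$ random steps. At step $j$, choose $y_j$ and $a_j<b_j$ attaining the depth of the current set, and draw a uniform sign $\xi_j$. Restrict to $t(y_j)=b_j$ if $\xi_j=1$, and to $t(y_j)=a_j$ otherwise. The depth drops by at most one, so all $h$ steps are possible.

Pick $t$ in the final set and put $m_j=(a_j+b_j)/2$. Then

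$$\xi_j\big(\langle u_t,v_{y_j}\rangle-m_j\big)\ge1/4\qquad\text{for all }j.$$

Both $y_j$ and $m_j$ are determined by the earlier signs. Summing and taking expectations gives

$$\frac h4\le\mathbb E\Big\langle u_t,\sum_j\xi_jv_{y_j}\Big\rangle\le\sqrt W\Big(\mathbb E\Big|\sum_j\xi_jv_{y_j}\Big|^2\Big)^{1/2}\le\sqrt{Wh}.$$

This proves the claim.

Now start with $S=F$, and let $s(y)$ be a most frequent value of coordinate $y$ on $S$. If more than $\eta|S|$ members differ from $s$ at some $y$, then two distinct values at $y$ each occur at least $\eta|S|/Q$ times. One of the two corresponding subsets has smaller depth than $S$. Replace $S$ by that subset and repeat. The process stops after at most $16W$ steps. ∎

**Lemma 3.3.** *There is a constant $C$, depending only on $\theta$, with the following property. For every $y_0\in Y$ and every integer $k\ge1$, at most $2^{Ck^2}$ atoms $t$ satisfy $w(t)\le k$ and $t(y_0)\ne0$.*

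**Proof.** Fix $W\in\{3/4,1,5/4,\dots,k\}$ and an integer $a\ne0$. Let $F$ consist of the atoms with $t(y_0)=a$ and $W-1/4<w(t)\le W$. Put

$$G=g(W-1/4),\qquad\eta=\theta G/(2Q).$$

We show that $|F|\le(Q/\eta)^{16W}$. This suffices, because $Q/\eta=2^{O(k)}$ and there are at most $4k(2\sqrt k+2)$ relevant pairs $(W,a)$.

Suppose that $F$ is larger. Lemma 3.2 gives $S$ and $s$ with $|S|\ge2$. We have $s(y_0)=a$, so $s\ne0$. Put $S'=S\setminus\{s\}$, so that $|S'|\ge|S|/2$, and let $\bar u$ be the average of $u_t$ over $t\in S'$.

Every $t\in S$ has support of size at most $KG$, and $u_t$ approximates it with error at most $\theta G$. At any coordinate, at most a $2\eta$ fraction of $S'$ differs from $s$. Also, each point of $\operatorname{supp}s$ lies in the supports of at least half the members of $S$. Therefore

$$\max_y|\langle\bar u,v_y\rangle-s(y)|\le\theta G+2\eta Q=2\theta G,\qquad|\operatorname{supp}s|\le2KG.\tag{8}$$

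The average of $\langle u_t-\bar u,\bar u\rangle$ over $S'$ is zero. Choose $t\in S'$ for which it is nonnegative, and put $u'=u_t-\bar u$ and $s'=t-s\ne0$. Then

$$|\bar u|^2+|u'|^2\le|u_t|^2=w(t),\tag{9}$$

and (8) gives

$$\max_y|\langle u',v_y\rangle-s'(y)|\le3\theta G,\qquad|\operatorname{supp}s'|\le3KG.\tag{10}$$

Since $3G=g(W-1/2)\le1$, both errors are at most $1/4$. As $s$ and $s'$ are nonzero, both $|\bar u|^2$ and $|u'|^2$ exceed $1/2$. By (9), both are then at most $W-1/2$.

It follows from (8) and (10) that $\bar u$ represents $s$ and $u'$ represents $s'$. Now (9) gives $w(s)+w(s')\le w(t)$, contradicting that $t$ is an atom. ∎

### 3.3. Decomposing the rows and then the columns

**Proof of Theorem 1.2.** Write $B(x,y)=\langle u_x,v_y\rangle$ with $|u_x|\le\gamma$ and $|v_y|\le1$. Choose an integer $C$ that works in Lemma 3.3 for both $\theta=1/324$ and $\theta=1/4$, and put $\Delta_k=2^{Ck^2}$.

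*The rows.* Apply Section 3.1 to the vectors $v_y$, with $\theta=1/324$ and $K=\infty$. Call the resulting atoms *row atoms*. Row $x$ is represented by $u_x$ with no error, so it is a sum of row atoms of total weight at most $\gamma^2$.

Let $T_k$ be the finite set of row atoms with $k-1<w(t)\le k$. For $t\in T_k$ and all $y$,

$$|\langle u_t,v_y\rangle-t(y)|\le g(k-1)/324=g(k)/4.\tag{11}$$

*The columns.* Fix $k$ with $T_k\ne\emptyset$. Apply Section 3.1 again, with index set $T_k$, vectors $u_t/\sqrt k$, and parameters $\theta=1/4$ and $K=\Delta_k/g(k)$. Call these atoms *column atoms*.

By Lemma 3.3, the vector $(t(y))_{t\in T_k}$ has at most $\Delta_k=Kg(k)$ nonzero entries. Together with (11), this shows that it is represented by $\sqrt k\,v_y$, whose squared length is at most $k$. Lemma 3.1 gives

$$t(y)=\sum_{i=1}^{2k}s_{y,i}(t)\qquad(t\in T_k),$$

where each $s_{y,i}$ is zero or a column atom of weight at most $k$.

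Join two elements of $T_k$ if they lie in the support of a common column atom of weight at most $k$. Each support has size at most $K$. By Lemma 3.3, each element lies in at most $\Delta_k$ of these supports. So the graph has a proper coloring with at most $K\Delta_k=2^{O(k^2)}$ colors.

Fix a color $\kappa$. The support of $s_{y,i}$ contains at most one element of that color. Call it $\beta_i(y)$, and let $c_i(y)$ be the value of $s_{y,i}$ on it. If there is none, choose $\beta_i(y)$ arbitrarily and set $c_i(y)=0$. Every $t\in T_k$ of color $\kappa$ then satisfies

$$t(y)=\sum_{i=1}^{2k}c_i(y)\,\mathbf 1[t=\beta_i(y)]\qquad\text{for all }y.\tag{12}$$

*The partition.* Fix a decomposition $t_1+\dots+t_a$ of each row as above. Put $k_j=\lceil w(t_j)\rceil$, and let $\kappa_j$ be the color of $t_j$ in $T_{k_j}$. By (7), $k_j\le2w(t_j)$, so $\sum_jk_j\le2\gamma^2$.

Classify the rows by the sequence $(k_1,\kappa_1),\dots,(k_a,\kappa_a)$. There are at most $2^{2\gamma^2}$ sequences $(k_j)$. For each of them there are $2^{O(\sum k_j^2)}=2^{O(\gamma^4)}$ sequences of colors.

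Within one class, add the identities (12) for $t_1,\dots,t_a$ and label the atoms by distinct integers. This gives (2) with $\sum_j2k_j\le4\gamma^2$ terms. ∎

### 3.4. Sign rank and equality protocols

**Corollary 3.4.** *Let $B$ be an integer matrix with no zero entries and $\gamma_2(B)\le\gamma$. Its sign pattern has sign rank $2^{O(\gamma^4)}$. In particular, $D(\gamma)\le2^{O(\gamma^4)}$.*

**Proof.** Consider one class of rows. In (2), replace each indicator by

$$\frac1{1+L(\alpha_j(x)-\beta_j(y))^2}.$$

For large $L$ no sign changes. Multiply by the product of the $h$ positive denominators. The result is a polynomial of degree at most two in each of $\alpha_1(x),\dots,\alpha_h(x)$, with coefficients depending on $y$. It therefore has rank at most $3^h$. Stacking the classes gives rank at most $2^{O(\gamma^4)}3^{4\gamma^2}$. ∎

**Corollary 3.5.** *Every sign matrix with $\gamma_2(A)\le\gamma$ has a deterministic protocol consisting of one message of $O(\gamma^4)$ bits followed by at most $4\gamma^2$ parallel equality tests.*

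**Proof.** Alice names her class, the players test the equalities in (2), and Bob evaluates the sum. ∎

No bounded amount of extra communication reduces the order of the number of tests.

**Claim 3.6.** *For all positive integers $b,L$ there is a sign matrix with $\gamma_2(A)\le2\sqrt b+1$ such that every deterministic protocol for it that sends at most $L$ bits needs at least $b$ equality tests.*

**Proof.** Let the rows be the elements of $[N]$ and the columns its $b$-subsets. Put $A(x,y)=1-2\cdot\mathbf 1[x\in y]$. The norm bound follows from $\mathbf 1[x\in y]=\langle e_x,\mathbf 1_y\rangle$.

Suppose that fewer than $b$ tests suffice. The protocol tree then involves at most $2^{L+b}$ functions of $x$. Any function on a set of size $m$ is constant or injective on a subset of size at least $\sqrt m$. So, for large $N$, there is a set $Z$ of $2b+1$ rows on which each of these functions is constant or injective. The functions giving Alice's bits must be constant on $Z$.

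Fix a column $y\subset Z$, and follow the path on which every injective test fails. At most one row of $Z$ leaves this path at each test. Hence some row in $y$ and some row in $Z\setminus y$ produce the same transcript, a contradiction. ∎

## 4. An Exponential Gap Between $\gamma_2$ and Sign Rank

### 4.1. The matrices

Let $\ell\ge2$ and $m\ge1$. Put $\Gamma=\mathbb F_2^m$ and $q=2^m$, and fix a nonzero $c\in\Gamma$. Let $E$ be the edge set of the complete graph on $[\ell]$, and let $E_i$ be the set of edges at $i$.

Define $c^{(i)}\in\Gamma^{E_i}$ to be $0$ on the edge $ij$ if $i<j$, and $c$ if $i>j$. The sets

$$C_i=\{z\in\Gamma^E:z|_{E_i}=c^{(i)}\}$$

are pairwise disjoint, since $C_i$ and $C_j$ prescribe different values on $ij$. Therefore

$$A_{\ell,m}(x,y)=1-2\sum_{i=1}^{\ell}\mathbf 1[x+y\in C_i]\qquad(x,y\in\Gamma^E)$$

is a sign matrix. Each indicator is an equality matrix, so

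$$\gamma_2(A_{\ell,m})\le2\ell+1.$$

The fraction of negative entries in each column is $p=\ell q^{-(\ell-1)}$.

**Theorem 4.1.** *Let $d=d(A_{\ell,m})$. Then $d\ge e^{\ell/48}$ or $8d^2(13d)^dp>1$.*

The proof combines the next two lemmas. All expectations over rows and columns are uniform.

### 4.2. A rare sign forces small entries

**Lemma 4.2.** *Let $A$ be an $n\times n$ sign matrix of sign rank $d$, with at most $pn$ negative entries in each column. There is a matrix $M$ of rank at most $d$, with entries in $[-1,1]$, such that:*

1. *$\mathbb E\,M(x,y)^2=1/d$.*
2. *Outside a set of at most $(13d)^dpn$ rows, $|M(x,y)|\le1/(3d)$ whenever $A(x,y)=-1$.*

**Proof.** Take a realization in $\mathbb R^d$ and perturb the column vectors into general position. Apply Theorem 2.1 to them, apply the inverse transpose to the row vectors, and normalize. We obtain a realization by unit vectors with $\mathbb E\,v_yv_y^t=I/d$. The matrix $M(x,y)=\langle u_x,v_y\rangle$ satisfies the first assertion.

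Using a maximal $1/(6d)$-separated set, partition the unit sphere into at most $(1+12d)^d\le(13d)^d$ cells of diameter at most $1/(3d)$. Discard every row whose vector lies in a cell containing the vectors of at most $pn$ rows.

Let $x$ be a remaining row, and suppose that $A(x,y)=-1$. Its cell contains $u_{x'}$ for some $x'$ with $A(x',y)=1$. Then $M(x,y)<0<M(x',y)$, and so

$$|M(x,y)|\le|u_x-u_{x'}|\le1/(3d).\qquad∎$$

### 4.3. Small entries force large rank

**Lemma 4.3.** *Let $M:\Gamma^E\times\Gamma^E\to[-1,1]$ have rank at most $d$. Suppose that*

$$\mathbb E\,M(x,y)^2\ge\frac1d\qquad\text{and}\qquad\mathbb E\big[M(x,y)^2\mid x+y\in C_i\big]\le\frac1{4d^2}\quad\text{for every }i.$$

*Then $\ell\le48\ln d$.*

**Proof.** We first choose a factorization in which the row vectors and the column vectors have the same second moments. Take the singular value decomposition

$$M(x,y)=\sum_{k=1}^r\lambda_k\varphi_k(x)\psi_k(y),\qquad r\le d,\quad\lambda_k>0,$$

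where both systems are orthonormal for the uniform probability measure. Put $\tau=\sum_k\lambda_k$, so that $\tau^2\ge\sum_k\lambda_k^2\ge1/d$. Define

$$a_x=\big(\sqrt{\lambda_k/\tau}\,\varphi_k(x)\big)_k,\qquad b_y=\big(\sqrt{\lambda_k/\tau}\,\psi_k(y)\big)_k.$$

Then $\langle a_x,b_y\rangle=M(x,y)/\tau$. Both $\mathbb E\,a_xa_x^t$ and $\mathbb E\,b_yb_y^t$ equal the state $\Lambda=\operatorname{diag}(\lambda_k/\tau)$.

For every $x$ we have $a_x^t\Lambda a_x=\mathbb E_yM(x,y)^2/\tau^2\le d$. By Cauchy–Schwarz,

$$\mathbb E|a_x|^4\le\mathbb E\big[(a_x^t\Lambda a_x)(a_x^t\Lambda^{-1}a_x)\big]\le dr\le d^2.\tag{13}$$

The same bound holds for $b_y$.

*The total information is small.* Let $n=q^{|E|}$, and consider the state

$$\omega=\frac1n\sum_xe_xe_x^t\otimes a_xa_x^t.$$

It has a $q$-dimensional factor $X_e$ for each edge $e$, and an $r$-dimensional factor $R$ with marginal $\Lambda$. For $S\subseteq E$, let $\omega_S$ be the marginal on $X_SR$, and define

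$$\delta(S)=\operatorname{KL}\big(\omega_S\,\|\,q^{-|S|}I\otimes\Lambda\big)=|S|\ln q-H(X_S\mid R).$$

The nonzero eigenvalues of $\omega$ are the nonzero numbers among $|a_x|^2/n$. Jensen's inequality and (13) give

$$H(\omega)\ge-\ln\sum_x\frac{|a_x|^4}{n^2}\ge\ln n-2\ln d.$$

Since $H(\Lambda)\le\ln d$, it follows that $\delta(E)\le3\ln d$.

Order the edges. By the chain rule and (3),

$$\delta(S)\le\sum_{e\in S}\big(\ln q-H(X_e\mid X_{<e}R)\big),$$

with equality for $S=E$. Each edge belongs to two of the sets $E_i$, so $\sum_i\delta(E_i)\le2\delta(E)$. Defining $\delta'$ in the same way from the vectors $b_y$, we conclude that

$$\sum_{i=1}^\ell\big(\delta(E_i)+\delta'(E_i)\big)\le12\ln d.\tag{14}$$

*Every vertex contributes a constant.* Fix $i$. For $z\in\Gamma^{E_i}$, put

$$\rho_z=\mathbb E\big[a_xa_x^t\ \big|\ x|_{E_i}=z\big],\qquad\sigma_z=\mathbb E\big[b_yb_y^t\ \big|\ y|_{E_i}=z+c^{(i)}\big].$$

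Then

$$\mathbb E_z\operatorname{tr}(\rho_z\sigma_z)=\tau^{-2}\,\mathbb E\big[M(x,y)^2\mid x+y\in C_i\big]\le\frac1{4d}.$$

Let $\rho$ and $\sigma$ be the block diagonal states with blocks $q^{-(\ell-1)}\rho_z$ and $q^{-(\ell-1)}\sigma_z$. The trace of an $r\times r$ matrix is at most $\sqrt r$ times its Hilbert–Schmidt norm. Hence

$$\operatorname{tr}(\sqrt\rho\sqrt\sigma)=\mathbb E_z\operatorname{tr}(\sqrt{\rho_z}\sqrt{\sigma_z})\le\mathbb E_z\sqrt{d\operatorname{tr}(\rho_z\sigma_z)}\le\frac12.$$

By (5), $\|\rho-\sigma\|_{tr}\ge1$.

Put $\pi=q^{-(\ell-1)}I\otimes\Lambda$. We have $\operatorname{KL}(\rho\|\pi)=\delta(E_i)$. Also $\operatorname{KL}(\sigma\|\pi)=\delta'(E_i)$, because the shift by $c^{(i)}$ only permutes the blocks. By (4) and the triangle inequality,

$$\delta(E_i)+\delta'(E_i)\ge\tfrac12\|\rho-\pi\|_{tr}^2+\tfrac12\|\sigma-\pi\|_{tr}^2\ge\tfrac14.$$

Comparing with (14) gives $\ell/4\le12\ln d$. ∎

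**Proof of Theorem 4.1.** Suppose that $8d^2(13d)^dp\le1$, and take $M$ from Lemma 4.2. Conditioned on $x+y\in C_i$, the row $x$ is uniform and the entry is negative. Thus

$$\mathbb E\big[M(x,y)^2\mid x+y\in C_i\big]\le\frac1{9d^2}+\frac1{8d^2}<\frac1{4d^2},$$

and Lemma 4.3 applies. ∎

**Proof of Theorem 1.1.** The upper bound is Corollary 3.4. For fixed $\ell$ we have $p\to0$ as $m\to\infty$, so Theorem 4.1 gives

$$d(A_{\ell,m})\ge e^{\ell/48}\qquad\text{for all large }m.\tag{15}$$

Taking $\ell=\lfloor(\gamma-1)/2\rfloor$ proves the lower bound on $D(\gamma)$.

Given a large $n$, take $\ell=\lceil48\ln\ln n\rceil$ and $m=\lfloor\log_2n/\binom\ell2\rfloor$. Then $A_{\ell,m}$ has at most $n$ rows, and $\ln(1/p)=\Omega(\log n/\log\log n)$.

If $d<\ln n$, the second alternative in Theorem 4.1 holds. It gives $d\log\log n=\Omega(\log n/\log\log n)$. So in either case $d=\Omega(\log n/(\log\log n)^2)$. Repeating rows and columns brings the size to exactly $n$ and changes neither $d$ nor $\gamma_2$. ∎

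## 5. Two Specific Families

For two natural families, our bounds determine the order of the exponent.

**Corollary 5.1.** *Let $\ell\ge2$. Consider sign matrices that are the sign pattern of a constant plus a real linear combination of $\ell$ equality matrices. Their largest sign rank lies between $e^{\ell/48}$ and $3^\ell$.*

**Proof.** The lower bound is (15). The upper bound is the argument of Corollary 3.4 with a single class of rows. ∎

Let $\mathrm{HD}_k^N$ be the sign matrix on $\{0,1\}^N$ that is negative exactly on the pairs at Hamming distance $k$.

**Corollary 5.2.** *For $k\ge2$ and $N$ sufficiently large in terms of $k$, we have $d(\mathrm{HD}_k^N)\ge e^{k/96}$. Together with [9], this gives $d(\mathrm{HD}_k^N)=2^{\Theta(k)}$ for such $N$.*

**Proof.** Put $\ell=\lfloor k/2\rfloor+1$. Encode row $x$ and column $y$ of $A_{\ell,m}$ by the indicator vectors of

$$\{(i,x|_{E_i}):i\in[\ell]\}\qquad\text{and}\qquad\{(i,y|_{E_i}+c^{(i)}):i\in[\ell]\}.$$

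Their distance is $2\ell-2$ on negative entries and $2\ell$ on positive ones. If $k$ is odd, append a coordinate that is $0$ on rows and $1$ on columns. So $A_{\ell,m}$ is a submatrix of $\mathrm{HD}_k^N$ for large $N$, and (15) applies. ∎

## 6. Open Problems

- Is $D(\gamma)=2^{\Theta(\gamma)}$? By Claim 3.6, a proof cannot proceed by reducing the number of equality tests to $O(\gamma)$.
- The largest cost of an optimal equality-oracle protocol, over sign matrices of norm at most $\gamma$, lies between $\Omega(\gamma^2)$ and $O(\gamma^4)$. Is it $\Theta(\gamma^2)$? A decomposition with $2^{O(k)}$ in place of $2^{O(k^2)}$ in Lemma 3.3 would imply this.
- What is the largest sign rank of an $n\times n$ sign matrix of norm at most $\gamma$, as a function of both parameters?
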